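# Robust Procrustes: Improved Rounding and the Exact Threshold of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Robust Procrustes* problem asks for a rigid motion that minimizes the sum of distances between corresponding points in $\mathbb R^d$. Amir, Kovalsky and Dym gave a polynomial-time $\sqrt2$-approximation. We improve this factor in every dimension, to $\sqrt{2-1/(2d+9)}$, by a deterministic polynomial-time algorithm. We then prove that any such improvement must vanish as $d$ grows: for every $c>0$, it is NP-hard to approximate the problem within $\sqrt2-(\log d)^{-c}$. Thus, unless P = NP, the best constant factor achievable in polynomial time is exactly $\sqrt2$. We also show that the worst-case gap of the strongest symmetrized relaxation is $\sqrt2\,(1-\frac1{8d}+O(d^{-2}))$. All results hold with and without translations.

## 1 Introduction

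Let $P=(p_1,\dots,p_n)$ and $Q=(q_1,\dots,q_n)$ be points in $\mathbb R^d$. The rigid motion that best aligns them in the least-squares sense can be read off a singular value decomposition (SVD) [15]. Dropping the squares reduces the influence of outliers, and gives the *Robust Procrustes* problem

$$\min_{R\in O(d),\ t\in\mathbb R^d}\ E(R,t):=\sum_{i=1}^n\|Rp_i-q_i+t\|. \tag{1}$$

Its *orthogonal* version is

$$\min_{R\in O(d)}\ E(R):=\sum_{i=1}^n\|Rp_i-q_i\|. \tag{2}$$

We write $E^*$ for the optimum of the problem under discussion. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The dimension $d$ is part of the input.

Jubran, Maalouf, Kimmel and Feldman [12] obtained the approximation factor $(1+\sqrt2)^d$. Amir, Kovalsky and Dym [3] removed the dependence on $d$. They introduced symmetrized convex relaxations $E_p$, which become tighter as $p$ grows, and projected a minimizer onto $O(d)$. For $p=2$ they proved the factor $\sqrt2$. For $p=\infty$ they proved the factors $2\sqrt2$ for (1) and $2$ for (2). Later work treats the problem by local optimization on manifolds [4, 11], and $\sqrt2$ is the best polynomial-time guarantee that we know of.

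It is also shown in [3, Appendix D] that projecting a minimizer of a convex objective with natural symmetries cannot guarantee a factor below $\sqrt2$. This restricts one class of methods, and leaves open whether another could reach a smaller constant, or even $1+\varepsilon$. Hardness is known for some neighbouring problems, such as robust subspace approximation [7] and unbalanced least-squares Procrustes [16]. We know of no earlier hardness result for (1) or (2).

In this paper we determine the optimal constant. Our algorithm keeps the relaxation $E_\infty$ of [3], but replaces the projection by a short list of weighted least-squares problems. Our lower bound is a reduction from projection games. Tight hardness for other geometric problems was derived from such games by Guruswami, Raghavendra, Saket and Wu [9], and by Briët, Regev and Saket [6]. We use the standard technique of decoding labels from Fourier coefficients, as in Håstad [10]. The new ingredient is a point configuration in which a very small rotation can move residuals between data points, while certain sums of residuals remain constrained.

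Our contributions are:

1. A deterministic polynomial-time algorithm with factor $\sqrt{2-1/(2d+9)}$ for (1) and (2).
2. The worst-case gap of the relaxation $E_\infty$, up to an additive $O(d^{-2})$.
3. A proof that no polynomial-time algorithm achieves a constant factor below $\sqrt2$, unless P = NP.

## 2 Method

For $A\in\mathbb R^{d\times d}$ and $t,s\in\mathbb R^d$, define the backward and forward residuals

$$x_i=p_i-A^Tq_i-s,\qquad y_i=q_i-Ap_i-t .$$

The relaxation of [3] with $p=\infty$ is the second-order cone program

$$E_\infty^*=\min_{A,t,s}\ E_\infty(A,t,s),\qquad E_\infty(A,t,s):=\sum_{i=1}^n\max\{\|x_i\|,\|y_i\|\}. \tag{3}$$

For orthogonal $R$ we have $E_\infty(R,t,-R^Tt)=E(R,t)$, so $E_\infty^*\le E^*$. For problem (2), all translation variables here and below are fixed at zero.

We now describe how to round a triple $(A,t,s)$. As in the analysis of [3], we work in the singular bases of $A=U\Sigma V^T$. That is, we multiply $p_i,s$ by $V^T$ and $q_i,t$ by $U^T$. After this change of coordinates, $A=\Sigma$ is diagonal and nonnegative.

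Put $G=(I+\Sigma^2)^{-1/2}$. For $x,y\in\mathbb R^d$ let

$$\hat x=(I+\Sigma)^{-1}G(x+\Sigma y),\qquad \hat y=(I+\Sigma)^{-1}G(y+\Sigma x).$$

To each $H\in O(d)$ we attach the quadratic form

$$N_H(x,y)=\|Gx\|^2+\|Gy\|^2-2\langle\hat y,H\hat x\rangle , \tag{4}$$

which is nonnegative by Lemma A.1 below.

Let $\mathcal H$ be the list of matrices $\pm\operatorname{diag}(h)Z^r$, $0\le r<d$. Here $Z$ is the cyclic shift of coordinates, and $h$ consists of the first $d$ entries of a row of the Sylvester–Hadamard matrix of order $2^{\lceil\log_2d\rceil}$. The list has fewer than $4d^2$ entries.

> **Algorithm 1: Rounding by reweighting**
>
> **Input:** $P,Q$, a triple $(A,t,s)$, and a tolerance $\tau>0$.
>
> 1. Pass to the singular bases of $A$ and compute the residuals $x_i,y_i$.
> 2. For each $H\in\mathcal H$, set $r_i=\sqrt{N_H(x_i,y_i)}+\tau/n$. Find a rigid motion $(R_H,t_H)$ that minimizes $\sum_i\|R_Hp_i-q_i+t_H\|^2/r_i$.
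> 3. Return the motion $(\hat R,\hat t)$ of least energy $E$ among these, in the original coordinates.

Each problem in Step 2 is solved by one SVD. It has the form of one step of iteratively reweighted least squares [1]. What is new is the choice of weights.

## 3 Theoretical results

### 3.1 Approximation guarantees

Define

$$\alpha_d=\sqrt{2-\frac1{2d+8}} .$$

**Theorem 3.1.** *For either problem, any $(A,t,s)$ and any $\tau>0$, Algorithm 1 returns a motion with*

$$E(\hat R,\hat t)\le\alpha_d\,E_\infty(A,t,s)+\tau. \tag{5}$$

*In particular, $E_\infty^*\le E^*\le\alpha_dE_\infty^*$. For rational inputs, both problems can be approximated within $\sqrt{2-1/(2d+9)}$ in deterministic polynomial time.*

Thus the lower bound $E_\infty^*$ is always accurate to within a factor strictly smaller than $\sqrt2$. The dependence on $d$ in this statement is asymptotically sharp, including the coefficient of $1/d$.

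**Proposition 3.2.** *For either problem, the supremum of $E^*/E_\infty^*$ over instances in $\mathbb R^d$ with $E^*>0$ is $\sqrt2\,\big(1-\frac1{8d}+O(d^{-2})\big)$.*

### 3.2 Optimality of the approximation factor

The next theorem applies to all algorithms, including those that only estimate the number $E^*$.

**Theorem 3.3.** *The following hold for each of the problems (1) and (2).*

1. *For every $\varepsilon>0$, it is NP-hard to approximate $E^*$ within $\sqrt2-\varepsilon$. Moreover, for every $c>0$, it is NP-hard to approximate it within $\sqrt2-(\log d)^{-c}$.*
2. *For every $\gamma\in(0,1)$, no polynomial-time algorithm approximates $E^*$ within $\sqrt2-2^{-(\log d)^{1-\gamma}}$ for all large $d$, unless NP has deterministic quasi-polynomial-time algorithms.*

To see where the constant comes from, take a unit vector $\mathbf e$ and $R\in O(d)$. The parallelogram law gives

$$\|R\mathbf e+\mathbf e\|^2+\|R\mathbf e-\mathbf e\|^2=4. \tag{6}$$

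The two unsquared norms add up to $2$ if $R\mathbf e=\pm\mathbf e$, and to $2\sqrt2$ if $R\mathbf e\perp\mathbf e$. We build instances in which $R$ pays nearly the higher price unless its diagonal correlates with a solution of a hard combinatorial problem.

**Definition.** A *projection game* $\mathcal G$ consists of a bipartite multigraph with sides $\mathcal V,\mathcal W$, a left alphabet, a right alphabet, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labelling of the vertices *satisfies* the edge $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$. The *value* $\operatorname{val}(\mathcal G)$ is the largest fraction of edges satisfied by one labelling. The *size* of the game includes the tables of all the maps.

**Theorem 3.4.** *Given a projection game $\mathcal G$ and a rational $\delta\in(0,1)$, one can construct rational point sets $P,Q$ and an integer $\Theta>0$, in deterministic time polynomial in the input size and $1/\delta$, with the following properties. Problems (1) and (2) have the same optimum $E^*$, and:*

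1. *If $\operatorname{val}(\mathcal G)=1$, then $E^*\le(1+\delta)\,\Theta$.*
2. *If $\operatorname{val}(\mathcal G)\le\delta$, then $E^*\ge\sqrt2\,(1-2\sqrt\delta)\,\Theta$.*

Theorems 3.1 and 3.3 determine the optimal constant, but not the exact rate at which the optimal factor tends to it. The Projection Games Conjecture [13] asserts NP-hardness with $\delta$ polynomially small in the size of the game. Under that conjecture and P ≠ NP, Theorems 3.1 and 3.4 show that the optimal factor is $\sqrt2-d^{-\Theta(1)}$. None of the theorems above relies on the conjecture. They are proved in Appendix A.

## References

[1] K. Aftab and R. Hartley. Convergence of iteratively re-weighted least squares to robust M-estimators. WACV, 2015.

[2] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[3] T. Amir, S. Kovalsky and N. Dym. Symmetrized Robust Procrustes: constant-factor approximation and exact recovery. arXiv:2207.08592, 2022.

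[4] M. Baran and R. Bergmann. A modified Riemannian Levenberg–Marquardt algorithm for robust or constraint optimization on manifolds. arXiv:2606.23560, 2026.

[5] B. Berger. The fourth moment method. *SIAM J. Comput.* 26, 1997.

[6] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13, 2017.

[7] K. Clarkson and D. Woodruff. Input sparsity and hardness for robust subspace approximation. FOCS, 2015.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC, 2014. Numbering follows arXiv:1305.1979.

[9] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12, 2016.

[10] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[11] H. Jasa, R. Bergmann, C. Kümmerle, A. Athreya and Z. Lubberts. Procrustes problems on random matrices. arXiv:2510.05182, 2025.

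[12] I. Jubran, A. Maalouf, R. Kimmel and D. Feldman. Provably approximated point cloud registration. ICCV, 2021.

[13] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing* 11, 2015.

[14] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM* 57, 2010.

[15] P. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31, 1966.

[16] K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.

## A Proofs

Expectations over finite lists are taken with respect to the uniform distribution.

### A.1 Approximation guarantees

**Proof of Theorem 3.1.** We work in the singular bases, so that $A=\Sigma$. We use two lemmas, whose proofs follow the main argument.

**Lemma A.1.** *For every $H\in O(d)$, the form $N_H$ is positive semidefinite. Moreover, there is a matrix $B_H$ with $\|B_H\|\le1$ such that for all $p,q\in\mathbb R^d$,*

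$$N_H(p-\Sigma q,\ q-\Sigma p)=\|p\|^2+\|q\|^2-2\langle q,B_Hp\rangle .$$

**Lemma A.2.** *For all $x,y\in\mathbb R^d$,*

$$\mathbb E_{H\in\mathcal H}\sqrt{N_H(x,y)}\le\alpha_d\max\{\|x\|,\|y\|\}.$$

Fix $H$, and let $r_i$ be as in Step 2. Let a prime denote subtraction of the weighted mean, with weights $1/r_i$. For problem (2), nothing is subtracted. In both cases

$$x_i'=p_i'-\Sigma q_i',\qquad y_i'=q_i'-\Sigma p_i'.$$

By the SVD, the maximum of a linear function over $\{B:\|B\|\le1\}$ is attained at an orthogonal matrix. Therefore

$$\begin{aligned}
\sum_i\frac{\|R_Hp_i-q_i+t_H\|^2}{r_i}
&=\min_{R\in O(d)}\sum_i\frac{\|p_i'\|^2+\|q_i'\|^2-2\langle q_i',Rp_i'\rangle}{r_i}\\
&\le\sum_i\frac{\|p_i'\|^2+\|q_i'\|^2-2\langle q_i',B_Hp_i'\rangle}{r_i}\\
&=\sum_i\frac{N_H(x_i',y_i')}{r_i}
\ \overset{(a)}{\le}\ \sum_i\frac{N_H(x_i,y_i)}{r_i}\ \le\ \sum_ir_i .
\end{aligned}$$

Here (a) holds because centering cannot increase the weighted mean of a positive semidefinite form. By Cauchy–Schwarz,

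$$E(R_H,t_H)\le\sum_ir_i=\sum_i\sqrt{N_H(x_i,y_i)}+\tau .$$

Averaging over $H$ and applying Lemma A.2 proves (5). Letting $\tau\to0$ gives $E^*\le\alpha_dE_\infty^*$.

We next consider finite precision. For problem (1), translate the two point sets so that $p_1=q_1=0$. In either problem we then have $\|Rp_i-q_i\|\le E(R,t)$ for all $i$. If $\rho$ is the largest norm of a data point, it follows that

$$|\langle p_i,p_j\rangle-\langle q_i,q_j\rangle|\le2\rho E^*\qquad\text{for all }i,j.$$

If the two Gram matrices agree, a product of at most $d$ rational reflections maps $P$ exactly to $Q$. Otherwise $E^*\ge2^{-\operatorname{poly}(\ell)}$, where $\ell$ is the input length.

In the latter case, solve (3) over the region $\|A\|_F\le\sqrt d$, $\|t\|,\|s\|\le2\rho$. This region contains $(R,t,-R^Tt)$ for an optimal motion $(R,t)$. The convex program and the SVDs can be computed to error $2^{-\operatorname{poly}(\ell)}$ in polynomial time.

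These errors enter the bound additively. Indeed, (5) holds for every triple, so a small backward error in the SVD of $A$ is harmless. The argument needs only positive upper estimates $r_i$ of $\sqrt{N_H(x_i,y_i)}$. Finally, an additive error in the weighted objective increases the bound on $E$ by at most the same amount. The total error can therefore be made smaller than $\big(\sqrt{2-1/(2d+9)}-\alpha_d\big)E^*$.

It remains to prove the lemmas.

*Proof of Lemma A.1.* In each coordinate, $\hat x$ and $\hat y$ are convex combinations of $Gx$ and $Gy$, with the two weights interchanged. Hence

$$2|\langle\hat y,H\hat x\rangle|\le\|\hat x\|^2+\|\hat y\|^2\le\|Gx\|^2+\|Gy\|^2, \tag{7}$$

so $N_H\ge0$.

Put $C=2\Sigma G^2$ and $F=(I-\Sigma)G$. These matrices are diagonal, with $C\succeq0$ and $C+F^2=I$. For $x=p-\Sigma q$ and $y=q-\Sigma p$, direct expansion gives

$$\hat x=Fp,\qquad \hat y=Fq,\qquad \|Gx\|^2+\|Gy\|^2=\|p\|^2+\|q\|^2-2\langle q,Cp\rangle .$$

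The identity thus holds with $B_H=C+FHF$. By Cauchy–Schwarz,

$$|\langle q,B_Hp\rangle|\le\|C^{1/2}q\|\,\|C^{1/2}p\|+\|Fq\|\,\|Fp\|\le\|q\|\,\|p\|. \qquad\square$$

*Proof of Lemma A.2.* By homogeneity, assume that $\max\{\|x\|,\|y\|\}=1$. Put

$$a=\|Gx\|,\quad b=\|Gy\|,\quad \mu=a^2+b^2,\quad \eta=\sqrt{2-\mu},\quad g=\|\hat x\|\,\|\hat y\| .$$

Then $a,b\le1$ and $0<\mu\le2$. The random variable $X=2\langle\hat y,H\hat x\rangle$ is symmetric, and $|X|\le\mu$ by (7). The columns of a Hadamard matrix are orthogonal, so with indices taken modulo $d$,

$$\mathbb EX^2=\frac4d\sum_{r=0}^{d-1}\sum_j\hat y_j^2\,\hat x_{j+r}^2=\frac{4g^2}d .$$

Using symmetry, Jensen's inequality and $\sqrt{\mu^2-X^2}\le\mu-X^2/(2\mu)$, we get

$$\begin{aligned}
\big(\mathbb E\sqrt{\mu-X}\big)^2
&\le\mathbb E\Big(\frac{\sqrt{\mu-X}+\sqrt{\mu+X}}2\Big)^2
=\mathbb E\,\frac{\mu+\sqrt{\mu^2-X^2}}2\\
&\le\mu-\frac{g^2}{d\mu}\le2-\eta^2-\frac{g^2}{2d}.
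\end{aligned} \tag{8}$$

We claim that $g+\sqrt8\,\eta\ge1$. Let $w=\sqrt{1-a^2}+\sqrt{1-b^2}$, so that $\eta\le w\le\sqrt2\,\eta$. If $w\ge1/2$, the claim is immediate.

Suppose that $w<1/2$, in which case $a,b>w$. Since $\|Gx\|^2+\|\Sigma Gx\|^2=\|x\|^2\le1$, and similarly for $y$, the vector

$$\hat x-Gx=Gy-\hat y=(I+\Sigma)^{-1}\Sigma G(y-x)$$

has norm at most $w$. Also,

$$ab\ge a^2b^2\ge a^2+b^2-1=1-\eta^2\ge1-w^2 .$$

It follows that

$$g\ge(a-w)(b-w)\ge ab-2w+w^2\ge1-2w\ge1-\sqrt8\,\eta,$$

as claimed. By Cauchy–Schwarz,

$$1\le(g+\sqrt8\,\eta)^2\le(2d+8)\Big(\frac{g^2}{2d}+\eta^2\Big).$$

Inserting this into (8) proves the lemma, and with it Theorem 3.1. $\square$

**Proof of Proposition 3.2.** The upper bound follows from Theorem 3.1 by expanding $\alpha_d$.

For the lower bound, let all $p_i$ equal one unit vector. Let the $q_i$ be unit vectors, in antipodal pairs, whose empirical distribution tends to the uniform distribution on the sphere. Add the pairs $(-p_i,-q_i)$, and let $n$ be the total number of pairs. Now $E(R,t)$ is even and convex in $t$, so (1) and (2) have the same optimum. Taking $A=0$ and $t=s=0$ shows that $E^*_\infty\le n$.

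The functions $q\mapsto\|Rp_1-q\|$ are 1-Lipschitz, so their averages converge uniformly in $R$. Thus $E^*/n\to\sqrt2\,\mathbb E\sqrt{1-X}$, where $X$ is a coordinate of a uniformly random unit vector.

The binomial series gives, for $|x|\le1$,

$$\tfrac12\big(\sqrt{1-x}+\sqrt{1+x}\big)=1-\frac{x^2}8-\sum_{m\ge2}c_mx^{2m},$$

where $c_m\ge0$ and $\sum_{m\ge2}c_m=\frac78-\frac1{\sqrt2}<\frac14$. The variable $X$ is symmetric, with $\mathbb EX^2=1/d$ and $\mathbb EX^4=3/(d(d+2))$. The limit is therefore at least $\sqrt2\,(1-\frac1{8d}-\frac3{4d^2})$. $\square$

### A.2 Optimality of the approximation factor

We first prove the reduction, and then deduce Theorem 3.3.

**Proof of Theorem 3.4.**

*Preparing the game.* Delete isolated vertices, and let $D$ be the least perfect square that bounds all left degrees. Replace each left vertex $v$ of degree $m$ by $m$ copies. Give each copy exactly $D$ edges, by repeating each original edge at $v$ either $\lfloor D/m\rfloor$ or $\lceil D/m\rceil\le2D/m$ times.

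This multiplies the number of edges by $D$ and preserves value one. Fix a right labelling, and suppose that the best label of $v$ satisfies $m'$ original edges. Then the copies of $v$ together satisfy at most $2Dm'$ edges. So a value of at most $\delta$ becomes a value of at most $2\delta$. From now on we use the new game.

Write the left alphabet as $[L]=\{1,\dots,L\}$. By adding unused labels, identify the right alphabet with $\mathbb F_2^b$, where $b$ is the least possible even integer with $M:=2^b\ge12/\delta$. Let $w(e)$ denote the right endpoint of the edge $e$.

*The point sets.* For $v\in\mathcal V$, define the set of *slots*

$$J_v=\{(e,\xi):\ e\text{ an edge at }v,\ \xi\in\mathbb F_2^b\}.$$

These sets are disjoint, and each has size $k=DM$, a perfect square. Let $\Lambda=[L]\times\{\pm1\}$ be the set of *signed labels*. For $\lambda=(l,\sigma)\in\Lambda$ and a slot $j=(e,\xi)$, put

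$$\chi_{\lambda j}=\sigma\,(-1)^{\xi\cdot\pi_e(l)} .$$

For each slot, each of the two signs is taken by exactly $L$ signed labels.

The space $\mathbb R^d$ has a standard basis made of two kinds of vectors:

- a *main* vector $\mathbf e_{w,\xi}$ for each $w\in\mathcal W$ and $\xi\in\mathbb F_2^b$;
- an *auxiliary* vector $\mathbf f_{\lambda j}$ for each signed label $\lambda$ and each slot $j$.

For $j=(e,\xi)$ we abbreviate $\mathbf e_j=\mathbf e_{w(e),\xi}$. Different slots may share a main vector. Put $K=8|\mathcal V|kLM$, and define

$$c_{\lambda j}=\mathbf f_{\lambda j}-\frac1L\sum_{\lambda':\ \chi_{\lambda'j}=\chi_{\lambda j}}\mathbf f_{\lambda'j},$$

$$p_{\lambda j}=\frac1L\mathbf e_j+Kc_{\lambda j},\qquad q_{\lambda j}=-\frac{\chi_{\lambda j}}L\mathbf e_j+Kc_{\lambda j}.$$

We have $\|c_{\lambda j}\|\le1$. For fixed $j$, the vectors $c_{\lambda j}$ with a given sign $\chi_{\lambda j}$ sum to zero. Hence every matrix $R$ satisfies

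$$\sum_{\lambda:\ \chi_{\lambda j}=\sigma}(Rp_{\lambda j}-q_{\lambda j})=R\mathbf e_j+\sigma\mathbf e_j,\qquad \sigma=\pm1 . \tag{9}$$

Let $\Omega$ be a list of vectors in $\{\pm1\}^k$ such that the coordinates of a random member are unbiased and four-wise independent. Such a list can be constructed in time polynomial in $k$ [2]. Adding the negatives of its members preserves these properties, so assume that $\Omega=-\Omega$.

Identify each $J_v$ with $[k]$. The instance has one pair of points for each $(v,\lambda,\omega)\in\mathcal V\times\Lambda\times\Omega$, namely

$$\Big(\sum_{j\in J_v}\omega_j\,p_{\lambda j},\ \ \sum_{j\in J_v}\omega_j\,q_{\lambda j}\Big).$$

Set $\Theta=2\sqrt k\,|\mathcal V|\,|\Omega|$. The construction is rational and takes polynomial time. The list of pairs is invariant under $(p,q)\mapsto(-p,-q)$. Thus $E(R,t)$ is even and convex in $t$, and (1) and (2) have the same optimum.

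Given $R$, let $Y_{v\lambda}$ be the $d\times k$ matrix with columns $Rp_{\lambda j}-q_{\lambda j}$, $j\in J_v$. Then

$$E(R)=|\Omega|\sum_{v\in\mathcal V}\sum_{\lambda\in\Lambda}\mathbb E_\omega\|Y_{v\lambda}\,\omega\|. \tag{10}$$

*Part 1.* Let $(l_v)_{v\in\mathcal V}$ and $(a_w)_{w\in\mathcal W}$ be labels that satisfy all edges, and put $\lambda_v=(l_v,+1)$. We construct a matrix $R$ that moves almost all of the residual at $v$ onto the single signed label $\lambda_v$.

For $j=(e,\xi)$ let $z_j=(-1)^{\xi\cdot a_{w(e)}}$. Since all edges are satisfied, $\chi_{\lambda_vj}=z_j$ for every $j\in J_v$. Let $R_0$ be the diagonal orthogonal matrix that multiplies $\mathbf e_{w,\xi}$ by $(-1)^{\xi\cdot a_w}$ and fixes the auxiliary vectors. Define a linear map $T$ by

$$T\mathbf f_{\lambda_vj}=2\mathbf e_j\qquad(v\in\mathcal V,\ j\in J_v),$$

and let $T$ vanish on all other basis vectors. Then $2\le\|T\|\le\|T\|_F=2\sqrt{|\mathcal V|k}$. Put

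$$S=(T-T^T)/K,\qquad R=R_0\exp(S).$$

The matrix $S$ is skew-symmetric. Hence $R$ is orthogonal and $\|\exp(S)-I-S\|\le\|S\|^2/2$. Since $T$ maps the auxiliary space into the main space and vanishes on the latter, we have $\|S\|=\|T\|/K$ and

$$Sp_{\lambda j}=Tc_{\lambda j}-\frac1{KL}T^T\mathbf e_j .$$

For $j\in J_v$, the definitions give

$$R_0p_{\lambda j}-q_{\lambda j}=\frac{2z_j}L\,\mathbf 1[\chi_{\lambda j}=z_j]\,\mathbf e_j,$$

$$R_0Tc_{\lambda j}=2z_j\Big(\mathbf 1[\lambda=\lambda_v]-\frac1L\mathbf 1[\chi_{\lambda j}=z_j]\Big)\mathbf e_j .$$

The sum of these two vectors is $2z_j\mathbf 1[\lambda=\lambda_v]\,\mathbf e_j$. Using $\|p_{\lambda j}\|\le2K$, we obtain

$$\big\|Rp_{\lambda j}-q_{\lambda j}-2z_j\mathbf 1[\lambda=\lambda_v]\,\mathbf e_j\big\|
\le\frac{\|T\|}K+\frac{\|T\|^2}K\le\frac{8|\mathcal V|k}K=\frac1{LM}.$$

Since $\mathbb E_\omega\|Y\omega\|\le\|Y\|_F$ for every matrix $Y$,

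$$\sum_\lambda\mathbb E_\omega\|Y_{v\lambda}\,\omega\|\le2\sqrt k+2L\cdot\frac{\sqrt k}{LM}\le2\sqrt k\,(1+\delta).$$

By (10), $E(R)\le(1+\delta)\Theta$.

*Part 2.* We need the following inequality, which is proved below. Here $\langle Y,U\rangle=\operatorname{tr}(Y^TU)$.

**Lemma A.3.** *For all $Y,U\in\mathbb R^{d\times k}$,*

$$\langle Y,U\rangle\le\big(\|U\|_F+\sqrt6\,\|U\|\big)\,\mathbb E_\omega\|Y\omega\| .$$

Let $R\in O(d)$ be arbitrary. Measure the correlation of its diagonal with the signed labels by

$$\beta_{v\lambda}=\frac1k\sum_{j\in J_v}\chi_{\lambda j}\langle\mathbf e_j,R\mathbf e_j\rangle,\qquad \beta_v=\max_{\lambda\in\Lambda}\beta_{v\lambda}\ge0 .$$

We first show that these correlations are small on average. The function $g_w(\xi)=\langle\mathbf e_{w,\xi},R\mathbf e_{w,\xi}\rangle$ takes values in $[-1,1]$. By Parseval's identity, its Fourier coefficients $\hat g_w(a)=\mathbb E_\xi\,g_w(\xi)(-1)^{\xi\cdot a}$ satisfy $\sum_a\hat g_w(a)^2\le1$. For each $v$ there is a label $l_v$ such that

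$$\beta_v=\big|\mathbb E_{e\text{ at }v}\ \hat g_{w(e)}(\pi_e(l_v))\big| .$$

Give $v$ the label $l_v$. Give $w$ a random label, equal to $a$ with probability at least $\hat g_w(a)^2$. The expected fraction of satisfied edges is at most $2\delta$. Therefore, by Jensen's inequality,

$$(\mathbb E_v\beta_v)^2\le\mathbb E_v\,\mathbb E_{e\text{ at }v}\ \hat g_{w(e)}(\pi_e(l_v))^2\le2\delta. \tag{11}$$

Next we bound the energy at a fixed $v$ in terms of $\beta_v$. Let $U_{v\lambda}$ be the matrix with columns $R\mathbf e_j+\chi_{\lambda j}\mathbf e_j$, $j\in J_v$. By (9) and (6),

$$\sum_\lambda\langle Y_{v\lambda},U_{v\lambda}\rangle=\sum_{j\in J_v}\sum_{\sigma=\pm1}\|R\mathbf e_j+\sigma\mathbf e_j\|^2=4k. \tag{12}$$

Expanding the squared norms of the columns gives

$$\|U_{v\lambda}\|_F^2=2k(1+\beta_{v\lambda})\le2k(1+\beta_v).$$

Each main vector occurs in at most $D$ slots of $J_v$. So the matrix with columns $\mathbf e_j$, $j\in J_v$, has spectral norm at most $\sqrt D$, and $\|U_{v\lambda}\|\le2\sqrt D$. Applying Lemma A.3 to each term of (12) yields

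$$\begin{aligned}
\sum_\lambda\mathbb E_\omega\|Y_{v\lambda}\,\omega\|
&\ge\frac{4k}{\sqrt{2k(1+\beta_v)}+2\sqrt{6D}}
=\frac{2\sqrt{2k}}{\sqrt{1+\beta_v}+\sqrt{12/M}}\\
&\ge2\sqrt{2k}\,\Big(1-\frac{\beta_v}2-\sqrt\delta\Big).
\end{aligned}$$

Summing over $v$, and using (10) and (11), we conclude that

$$E(R)\ge\sqrt2\,\Big(1-\frac{\sqrt{2\delta}}2-\sqrt\delta\Big)\Theta\ge\sqrt2\,(1-2\sqrt\delta)\,\Theta .$$

*Proof of Lemma A.3.* Assume that $Y,U\ne0$. Four-wise independence gives $\mathbb E\|U\omega\|^2=\|U\|_F^2$ and

$$\operatorname{Var}\big(\|U\omega\|^2\big)=2\sum_{i\ne j}(U^TU)_{ij}^2\le2\|U\|^2\|U\|_F^2 . \tag{13}$$

Since $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$, it follows that

$$\mathbb E\big(\|U\omega\|-\|U\|_F\big)^2\le2\|U\|^2 .$$

Applying (13) to $Y$ gives $\mathbb E\|Y\omega\|^4\le3\|Y\|_F^4$. As in the fourth moment method [5], we use Hölder's inequality in the form $(\mathbb EX^2)^3\le(\mathbb EX)^2\,\mathbb EX^4$, with $X=\|Y\omega\|$. This gives $\|Y\|_F\le\sqrt3\,\mathbb E\|Y\omega\|$. By Cauchy–Schwarz,

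$$\begin{aligned}
\langle Y,U\rangle=\mathbb E\langle Y\omega,U\omega\rangle
&\le\|U\|_F\,\mathbb E\|Y\omega\|+\mathbb E\big[\|Y\omega\|\,(\|U\omega\|-\|U\|_F)\big]\\
&\le\|U\|_F\,\mathbb E\|Y\omega\|+\sqrt2\,\|U\|\,\|Y\|_F\\
&\le\big(\|U\|_F+\sqrt6\,\|U\|\big)\,\mathbb E\|Y\omega\| .
\end{aligned}$$

This proves the lemma, and with it Theorem 3.4. $\square$

**Proof of Theorem 3.3.** We use two results of Dinur and Steurer, the first of which builds on Moshkovitz and Raz [14].

- **(i)** [8, Corollary 1.4] For every $C>0$, it is NP-hard to distinguish projection games of size $N$ and value $1$ from those of value at most $(\log N)^{-C}$.
- **(ii)** [8, Corollary 1.3] If a projection game has value at most $\rho$, its $r$-fold parallel repetition has value at most $(4\rho)^{r/4}$.

The maps $\pi_e$ in [8] may be partial, but this makes no difference. At each left vertex, discard the labels on which some incident map is undefined, and duplicate remaining labels to restore the alphabet size. This preserves value one and never increases the value. If some vertex has no label left, the game does not have value one and can be rejected.

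By Theorem 3.4, value $1$ can be distinguished from value at most $\delta$ by approximating $E^*$ within any factor smaller than

$$\sqrt2\,\frac{1-2\sqrt\delta}{1+\delta}\ \ge\ \sqrt2\,(1-3\sqrt\delta)\ >\ \sqrt2-5\sqrt\delta .$$

For part 1, apply (i) with $C=2c+1$, and take a rational $\delta$ between $(\log N)^{-C}$ and twice that number. The dimension tends to infinity with $N$ and satisfies $d\le N^{O(1)}$. For large $N$, the number $5\sqrt\delta$ is therefore smaller than both $(\log d)^{-c}$ and any fixed $\varepsilon$.

For part 2, start from a game of size $N$ whose value is either $1$ or at most $1/64$. These cases are NP-hard to distinguish by (i). Repeat the game $r=\lceil(\log N)^{1/\gamma}\rceil$ times. By (ii), the resulting game has value $1$ or at most $\delta=2^{-r}$, and its size is $N^{O(r)}$. Theorem 3.4 then produces, in quasi-polynomial time, an instance with

$$\log d=O(r\log N)=O(r^{1+\gamma}).$$

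Thus $(\log d)^{1-\gamma}=O(r^{1-\gamma^2})=o(r)$, and $5\sqrt\delta\le2^{-(\log d)^{1-\gamma}}$ for large $N$. A polynomial-time algorithm with the stated factor would therefore decide an NP-hard problem in quasi-polynomial time. $\square$
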